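# The Morse–Sard Theorem for Strongly Semismooth and D.C. Mappings

Claude

*Autonomous unpublished manuscript*

Spingarn, and later Burke and Qi, related the semismoothness of a locally Lipschitz function to the submonotonicity of its subdifferential. Here a second-order form of this relation is applied to critical values. The theorems of Sard, Dubovitskii, and Federer for $C^2$ mappings from $\mathbb R^n$ to $\mathbb R^m$ are shown to hold, with the same exponents, for the Clarke critical points of every mapping that is strongly semismooth or d.c. (componentwise a difference of convex functions). In particular, when $n=m+1$, almost every level set is empty or a one-dimensional Lipschitz manifold. The $C^k$ exponents are obtained for $C^{k-2}$ mappings whose derivatives of order $k-2$ are strongly semismooth or d.c. They also hold for all mappings built from these and from locally Lipschitz semialgebraic functions by finitely many compositions and finite continuous selections. These results follow from one theorem on families of polynomials whose errors are bounded in terms of a monotone operator.

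## 1. INTRODUCTION

Semismooth functions were introduced by Mifflin [19], and since the work of Qi and Sun [24] they have been the standard setting for Newton's method for nonsmooth equations. Much is known about their first-order structure. Spingarn [27] proved that semismoothness together with regularity amounts to submonotonicity of the Clarke subdifferential. Burke and Qi [8] extended this to subdifferentials that need not be closed. Qi [23] showed that the Clarke subdifferential of a semismooth function is a singleton at almost every point.

Less is known about level sets. For smooth mappings the basic tool is the Morse–Sard theorem, on which the probability-one homotopy methods [9] rest. For semismooth equations such methods have been obtained by smoothing the equation [5]. The result that we extend is the following one [25, 12, 13], in which $\mathcal H^s$ denotes Hausdorff measure.

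**THEOREM 1** (Sard, Dubovitskii, Federer). *Let $F:\mathbb R^n\to\mathbb R^m$ be $C^k$, let $0\le r<\min\{n,m\}$, and let $Z_r$ be the set of points at which $F$ has rank at most $r$.*

(a) *$\mathcal H^{r+(n-r)/k}(F(Z_r))=0$.*

(b) *If $n-m-k+1>0$, then $\mathcal H^{n-m-k+1}(Z_{m-1}\cap F^{-1}(y))=0$ for almost every $y\in\mathbb R^m$.*

In particular, the critical values form a null set when $k\ge n-m+1$. Bates [4] showed that $C^{k-1,1}$ suffices for this. There are versions for Sobolev mappings [7, 14], but for $k<n$ they require the derivatives of order $k$ to be functions, which excludes kinks. Nonsmooth versions are known for stratifiable functions and mappings [6, 15], and for continuous selections of smooth mappings and minima of smooth families [2, 3]. For d.c. functions of two variables the theorem was stated by Landis [16] and proved in full by Pavlica and Zajíček [22], who also treated d.c. mappings defined on the plane. Their argument uses the bounded variation of the gradient and the structure of planar sets of finite perimeter.

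We show that Theorem 1 holds with $k=2$, in all dimensions, for every strongly semismooth mapping and every d.c. mapping. The set $Z_r$ then includes each point at which Clarke's generalized Jacobian contains a matrix of rank at most $r$. We know of no earlier proof that the critical values are null for d.c. mappings from $\mathbb R^{m+1}$ to $\mathbb R^m$ with $m\ge2$, or for strongly semismooth functions on the plane. For general $k\ge 2$ it suffices that the derivatives of order $k-2$ be strongly semismooth or d.c. One may also compose such mappings with each other and with locally Lipschitz semialgebraic mappings, and take finite continuous selections, without changing the exponents.

The idea is to measure a Taylor remainder by $\langle u-u',x-x'\rangle$, where $(x,u)$ and $(x',u')$ lie in the graph of a monotone operator, in place of $|x-x'|^2$. The definitions are collected in Section 2. In Section 3 we prove a Morse–Sard theorem for arbitrary sets of jets controlled in this way. In Section 4 the hypothesis is verified for the mappings listed above. As applications, we obtain homotopy paths without smoothing and an Alexandrov theorem for strongly semismooth functions.

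## 2. THE BASICS

Throughout, $k\ge2$ is an integer, $\mathscr L$ is the set of locally Lipschitz real functions on Euclidean spaces, and $\partial^\circ$ is the Clarke subdifferential. The words *null* and *almost every* refer to Lebesgue measure.

We use the sum rule and the gradient formula for $\partial^\circ$ [10, Sections 2.3 and 2.5]. We also use the chain rule [10, Theorem 2.3.9]: if $g,f_1,\dots,f_m\in\mathscr L$ and $F=(f_1,\dots,f_m)$, then

$$\partial^\circ(g\circ F)(x)\subset\operatorname{co}\Big\{\sum_i w_iv_i:\ w\in\partial^\circ g(F(x)),\ v_i\in\partial^\circ f_i(x)\Big\}.\tag{1}$$

If $f\in\mathscr L$ and $\varphi(t):=f(x+th)-f(x)$ is differentiable at $t$, then

$$\varphi'(t)=\langle v,h\rangle\quad\text{for some } v\in\partial^\circ f(x+th).\tag{2}$$

A function $f\in\mathscr L$ is *strongly semismooth* if for every $x$ there is a positive integer $j$ such that

$$|f(y)-f(x)-\langle v,y-x\rangle|\le j|y-x|^2\quad\text{whenever } |y-x|<1/j,\ v\in\partial^\circ f(y).\tag{3}$$

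Directional differentiability is often included in the definition, but we need not assume it. A mapping is strongly semismooth if its components are.

We call a multifunction $T$ from $\mathbb R^n$ to $\mathbb R^n$ *strongly submonotone* if for every $x$ and every $w\in T(x)$ there is a positive integer $j$ such that

$$\langle v-w,y-x\rangle\ge-j|y-x|^2\quad\text{whenever } |y-x|<1/j,\ v\in T(y).\tag{4}$$

These are second-order forms of the conditions studied in [27, 8]. In neither one is $j$ required to be locally bounded.

Let $\mathscr D^2$ consist of the finite linear combinations of functions in $\mathscr L$, each of which is strongly semismooth or has a strongly submonotone Clarke subdifferential. For $k\ge3$, let $\mathscr D^k$ consist of the $C^{k-2}$ functions whose partial derivatives of order $k-2$ lie in $\mathscr D^2$. Thus $\mathscr D^2$ contains all d.c. functions, and $\mathscr D^k$ contains all $C^{k-1,1}$ functions.

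**EXAMPLE 2.** On the line, $|x|^{3/2}$ is convex but not strongly semismooth. A primitive of $x^2\sin(x^{-2})$ is strongly semismooth and has a strongly submonotone derivative. It is not d.c., since this derivative has unbounded variation near the origin.

We next define the rank of a mapping $F=(f_1,\dots,f_m)$ with components in $\mathscr L$. Let $U_F(x)$ be the subspace of those $h\in\mathbb R^n$ for which, for each $i$, the number $\langle v,h\rangle$ is the same for all $v\in\partial^\circ f_i(x)$. For a convex function this is the $\mathcal U$-space of [17]. These $m$ numbers define a linear map $D_F(x):U_F(x)\to\mathbb R^m$, and we set

$$Z_r:=\{x\in\mathbb R^n:\ \operatorname{rank}D_F(x)\le r\}.\tag{5}$$

For a $C^1$ mapping this is the set in Theorem 1. In general, every matrix in Clarke's generalized Jacobian has its $i$th row in $\partial^\circ f_i(x)$ [10, Proposition 2.6.2], and so extends $D_F(x)$. Hence $Z_r$ contains every point at which one of these matrices has rank at most $r$. Working with the larger set (5) gives direct information about level sets.

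**PROPOSITION 3.** *If $x\notin Z_{m-1}$, then near $x$ the set $F^{-1}(F(x))$ is a Lipschitz manifold of dimension $n-m$. More precisely, it is a Lipschitz graph over $V^\perp$ for any subspace $V\subset U_F(x)$ that $D_F(x)$ maps bijectively onto $\mathbb R^m$.*

*Proof.* Let $\pi$ be the orthogonal projection onto $V^\perp$. Every element of the generalized Jacobian of $(F,\pi)$ at $x$ has the form $(A,\pi)$, where $A$ extends $D_F(x)$, and is therefore invertible. Apply Clarke's inverse function theorem [10, Theorem 7.1.1]. ∎

By a *jet* we mean a triple $a=(x_a,y_a,A_a)\in\mathbb R^n\times\mathbb R^m\times\mathbb R^{m\times n}$. When $m=1$ we identify $A_a$ with a vector. A set $\Gamma$ of jets is *$k$-controlled* if one can assign to each $a\in\Gamma$ a vector $u_a\in\mathbb R^n$ and a polynomial map $P_a:\mathbb R^n\to\mathbb R^m$ of degree at most $k$ with the following properties. The points $x_a$, the vectors $u_a$, and the coefficients of the $P_a$ are bounded, and there is a constant $C$ such that, for all $a,b\in\Gamma$,

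(i) $P_a(x_a)=y_a$ and $P_a'(x_a)=A_a$,

(ii) $\langle u_a-u_b,x_a-x_b\rangle\ge|x_a-x_b|^2$, and

(iii) $|y_b-P_a(x_b)|\le C\rho(a,b)^k$, where $\rho(a,b):=\langle u_a-u_b,x_a-x_b\rangle^{1/2}$.

A set of jets is *of order $k$* if it is a countable union of $k$-controlled sets, which we call its *pieces*.

Condition (iii) concerns values only, and only at the points $x_b$. These points may form a very thin set, so $A_a$ and $A_b$ can be far apart even when $\rho(a,b)=0$. This is what allows kinks.

Subsets and countable unions of sets of order $k$ are of order $k$, and so is the set of jets of a linear map. In the proofs below, to *sort* a set by some data means to split it according to the countably many possible values of those data.

**PROPOSITION 4.** *If $\Gamma$ and $\Delta$ are of order $k$, with compatible dimensions, then so are the following sets:*

(a) $\big\{\big(x,(y,z),\binom AB\big):\ (x,y,A)\in\Gamma,\ (x,z,B)\in\Delta\big\}$,

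(b) $\big\{(x,y,A):\ A\in\operatorname{aff}\{B:(x,y,B)\in\Gamma\}\big\}$,

(c) $\{(x,z,BA):\ (x,y,A)\in\Gamma,\ (y,z,B)\in\Delta\}$.

*Proof.* In each case, fix one representation of every new jet in terms of old ones. Sort the new jets by the pieces containing the old ones.

For (a), stack the two polynomials and add the two vectors. The new $\rho^2$ is the sum of the two old ones, and (i)–(iii) follow.

For (b), write $A=\sum_{i=0}^{mn}\lambda_iA_{a_i}$ with $\sum\lambda_i=1$, and sort also by an integer bound on the $|\lambda_i|$. Use the polynomial $\sum\lambda_iP_{a_i}$ and the vector $\sum u_{a_i}$. Again the new $\rho^2$ is the sum of the old ones. Condition (iii) follows because the jets in one representation share the same $x$ and $y$.

For (c), consider two new jets represented by $(a,a')$ and $(b,b')$, where $x_{a'}=y_a$ and $x_{b'}=y_b$. Write $\rho=\rho(a,b)$ and $\rho'=\rho(a',b')$. Since $\rho$ is bounded and $|x_a-x_b|\le\rho$, we have

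$$y_b-y_a=A_a(x_b-x_a)+O(\rho^2),$$

and the same holds with $a$ and $b$ exchanged. Hence, for some constant $C_1\ge0$,

$$\rho'^2=\langle u_{a'}-u_{b'},y_a-y_b\rangle\le\langle A_a^Tu_{a'}-A_b^Tu_{b'},x_a-x_b\rangle+C_1\rho^2 .$$

Assign to $(a,a')$ the vector $A_a^Tu_{a'}+(C_1+1)u_a$. The resulting quantity $\tilde\rho$ satisfies $\tilde\rho^2\ge\rho^2+\rho'^2$. Moreover,

$$|y_{b'}-P_{a'}(P_a(x_b))|\le|y_{b'}-P_{a'}(y_b)|+O(|y_b-P_a(x_b)|)=O(\tilde\rho^k).$$

Replacing $P_{a'}\circ P_a$ by its Taylor polynomial of degree $k$ at $x_a$ adds an error $O(|x_a-x_b|^{k+1})$. Thus (i)–(iii) hold. ∎

We close this section with the less elementary results that are used later.

**(A)** (Mignot [20].) A maximal monotone operator $T$ on $\mathbb R^n$ is single-valued and differentiable at almost every point $x$ of its domain. At such a point, $|u'-T(x)|=O(|x'-x|)$ for $u'\in T(x')$ as $x'\to x$.

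**(B)** (Liu and Tai [18].) Let $f$ be measurable on a measurable set $E\subset\mathbb R^n$. Suppose that for almost every $x\in E$ there is a polynomial $p$ of degree less than $k$ with $f(x')-p(x')=O(|x'-x|^k)$ as $x'\to x$ in $E$. Then for every $\tau>0$ some $C^k$ function on $\mathbb R^n$ agrees with $f$ on $E$ outside a set of measure less than $\tau$.

**(C)** (See [11].) In a semialgebraic family of sets, the number of connected components is bounded, and a point can be chosen semialgebraically from each nonempty member. A semialgebraic map on $W\subset\mathbb R^j$ is $C^1$ on a set $O\subset W$ that is open in $\mathbb R^j$, with $W\setminus O$ null.

**(D)** (Bolte, Daniilidis, Lewis, and Shiota [6].) Let $f\in\mathscr L$ be semialgebraic or, more generally, definable in an o-minimal structure. Then $\mathbb R^n$ is a finite union of $C^k$ submanifolds $M$ such that $f|_M$ is $C^k$ and, for $x\in M$, every $v\in\partial^\circ f(x)$ agrees on the tangent space $T_xM$ with the differential of $f|_M$.

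## 3. MONOTONE OPERATORS AND CRITICAL VALUES

As in the Sobolev theory [7, 14], we split a set of jets into a smooth part and a part lying over a null set. The main work concerns the second part. The first lemma shows that it is also null in dimension $n$ when distances are measured by $\rho$. The proof uses Minty's parametrization [21] of a monotone graph.

**LEMMA 5.** *Let $\Gamma$ be $k$-controlled and suppose that $\{x_a:a\in\Gamma\}$ is null. For every $\tau>0$ there are countably many sets $\Gamma_i$ with union $\Gamma$, and numbers $\delta_i>0$, such that $\rho\le\delta_i$ on $\Gamma_i\times\Gamma_i$ and $\sum\delta_i^n<\tau$.*

*Proof.* Condition (ii) can be written as

$$|(2x_a-u_a)-(2x_b-u_b)|\le|u_a-u_b|.$$

By Kirszbraun's theorem there is a map $J:\mathbb R^n\to\mathbb R^n$ such that $J(u_a)=x_a$ and $2J-\mathrm{Id}$ is nonexpansive. Then $J$ is monotone and nonexpansive, and

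$$\rho(a,b)^2=\langle u_a-u_b,J(u_a)-J(u_b)\rangle\le|u_a-u_b|^2.\tag{6}$$

The set $\Omega:=\{u_a:a\in\Gamma\}$ is bounded and $J(\Omega)$ is null. By Rademacher's theorem and the area formula, $\Omega=\Omega_0\cup\Omega_1$, where $\Omega_0$ is null and $J$ has a singular derivative at every point of $\Omega_1$. In view of (6), the jets with $u_a\in\Omega_0$ can be covered as required.

Fix $\eta\in(0,1)$. Let $u\in\Omega_1$, put $B:=J'(u)$, and let $e$ be a unit vector with $Be=0$. By monotonicity,

$$0\le\langle h+se,B(h+se)\rangle=\langle h,Bh\rangle+s\langle e,Bh\rangle$$

for all $h\in\mathbb R^n$ and $s\in\mathbb R$. Hence $\langle e,Bh\rangle=0$. It follows that $\langle h,Bh\rangle\le|h^\perp|^2$, where $h^\perp$ is the component of $h$ orthogonal to $e$.

Choose $t=t_u\in(0,1)$ so that

$$|J(u')-J(u)-B(u'-u)|\le\eta^2t\quad\text{whenever }|u'-u|\le t.$$

Cut the ball of radius $t$ about $u$ into at most $c_n\eta^{1-n}$ tubes parallel to $e$, with cross sections of diameter at most $\eta t$. If $u_a$ and $u_b$ lie in the same tube, then

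$$\rho(a,b)^2\le\eta^2t^2+2t\cdot2\eta^2t\le(3\eta t)^2.$$

With $\delta_i:=3\eta t$, these tubes contribute at most $3^nc_n\eta t^n$ to $\sum\delta_i^n$.

By the Vitali covering lemma, $\Omega_1$ is covered by countably many of these balls such that the concentric balls of radii $t_u/5$ are disjoint. The sum of the $t_u^n$ is then bounded in terms of $n$ and $\operatorname{diam}\Omega$. The total contribution is therefore $O(\eta)$, and $\eta$ is arbitrary. ∎

The next lemma is a quantitative Sard theorem in the manner of Yomdin, and its last step is a form of the Vitushkin–Ivanov entropy bound; see [29] for both. Yomdin's method compares the derivative of a mapping with that of one polynomial. No such comparison is available here, and we make do with values.

**LEMMA 6.** *There is a constant $K=K(n,m,k)$ with the following property. Let $0<\varepsilon\le\delta$, and let $\Gamma$ be a set of jets with $\operatorname{rank}A_a\le r<m$ for all $a$. Suppose that there are polynomial maps $P_a$ of degree at most $k$, with bounded coefficients, that satisfy* (i) *and*

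$$|y_b-P_a(x_b)|\le\varepsilon,\qquad|y_a-y_b|\le\delta\qquad(a,b\in\Gamma).$$

*Then $\{y_a:a\in\Gamma\}$ can be covered by at most $K(\delta/\varepsilon)^r$ balls of radius $\varepsilon$.*

*Proof.* In this proof $K$ denotes various constants depending only on $n,m,k$. After scaling and translating $\mathbb R^m$, we may assume that $\varepsilon=1\le\delta$ and that $y_{a_0}=0$ for some $a_0\in\Gamma$. Put $P:=P_{a_0}$.

Let $\mathcal Q$ be the set of all components of the maps $P_a-P$. Each member of $\mathcal Q$ is bounded in absolute value by $2$ at all the points $x_b$. Also, $\mathcal Q$ is a bounded subset of the space of polynomials of degree at most $k$, whose dimension we call $L$. Choose from $\mathcal Q$ a basis of its span whose determinant is, in absolute value, at least half the supremum over all such choices. By Cramer's rule, every member of $\mathcal Q$ has coordinates in $[-2,2]$ in this basis. Padding the basis with zeros, we obtain a polynomial map $Q:\mathbb R^n\to\mathbb R^L$ such that

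$$P_a=P+R_aQ,\qquad R_a\in[-2,2]^{m\times L},\qquad Q(x_a)\in[-2,2]^L .$$

Let $\Sigma$ be the set of all $x\in\mathbb R^n$ such that $|P(x)|\le2\delta$, $Q(x)\in[-2,2]^L$, and

$$\operatorname{rank}\big(P'(x)+RQ'(x)\big)\le r\quad\text{for some }R\in[-2,2]^{m\times L}.$$

Put $W:=P(\Sigma)$. Every $x_a$ lies in $\Sigma$, so every $y_a$ is within distance $1$ of $W$. It therefore suffices to cover $W$ by $K\delta^r$ unit cubes. Observe that $\Sigma$ and $W$ belong to fixed semialgebraic families, with $\delta$ and the coefficients of $P$ and $Q$ as parameters.

For $I\subset\{1,\dots,m\}$ with $|I|=j\ge1$, let $\pi_I$ be the coordinate projection. We claim that

$$\operatorname{vol}_j(\pi_IW)\le K\delta^r.\tag{7}$$

This is clear if $j\le r$, so suppose that $s:=j-r>0$. By (C) there is a map $\sigma:\pi_IW\to\Sigma$ with $\pi_IP(\sigma(w))=w$ that is semialgebraic jointly in $w$ and the parameters. It is $C^1$ on an open set $O$ of full measure in $\pi_IW$. Put $g:=Q\circ\sigma$.

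For $w\in O$ and a suitable $R$, the matrix

$$\pi_I\big(P'+RQ'\big)(\sigma(w))\,\sigma'(w)=\mathrm{Id}+\pi_IR\,g'(w)$$

has rank at most $r$. Its kernel has dimension at least $s$, and on this kernel $|h|\le K|g'(w)h|$. Thus $g'(w)$ has $s$ singular values that are at least $1/K$. By the Cauchy–Binet formula, the absolute values of its $s\times s$ minors have sum at least $1/K$.

Now fix one such minor, and freeze the $r$ coordinates of $w$ that do not index its columns. The minor is then the Jacobian determinant of a map with values in $[-2,2]^s$. A point where it does not vanish is isolated in its fibre, and by (C) each fibre has at most $K$ isolated points. By the area formula, the absolute value of the minor has integral at most $K$ over the slice of $O$. The frozen coordinates lie in $[-2\delta,2\delta]^r$, so the integral over $O$ is at most $K\delta^r$. Summing over the minors gives (7).

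For $\theta\in[0,1]^m$, consider the grid of closed unit cubes with vertices in $\theta+\mathbb Z^m$. Call the affine hull of a face of one of these cubes a *flat*; we include $\mathbb R^m$ itself. The number of flats of the form $\{\pi_Iy=\text{const}\}$ that meet $W$ has mean value $\operatorname{vol}_j(\pi_IW)$ with respect to $\theta$. By (7), we can fix $\theta$ so that at most $K\delta^r$ flats meet $W$.

If a cube meets $W$, take a face of least dimension that meets $W$. Its relative boundary misses $W$. Hence its relative interior contains a connected component of the intersection of $W$ with its flat. By (C), at most $K$ faces arise in this way in each flat. Each face belongs to at most $2^m$ cubes, so at most $K\delta^r$ cubes meet $W$. ∎

**LEMMA 7.** *Let $\Gamma$ be $k$-controlled. There are a null set $N$ and countably many $C^k$ maps $G_i:\mathbb R^n\to\mathbb R^m$ such that every $a\in\Gamma$ with $x_a\notin N$ equals $(x_a,G_i(x_a),G_i'(x_a))$ for some $i$.*

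*Proof.* Replace the set of triples $(x_a,u_a,P_a)$ by its closure, defining $y_a$ and $A_a$ by (i). The closure is compact, and (ii) and (iii) persist. Let $E$ be the compact set of the points $x_a$. By (iii), $x_a=x_b$ implies $y_a=y_b$. Thus $y_a=F(x_a)$ for a map $F$ on $E$, which is continuous because its graph is compact.

Apply (A) to a maximal monotone extension of $\{(x_a,u_a)\}$. For almost every $x\in E$ and every $a$ with $x_a=x$, we obtain $\rho(a,b)=O(|x_b-x|)$ as $x_b\to x$. Consequently,

$$F(x')-P_a(x')=O(|x'-x|^k)\quad\text{as }x'\to x\text{ in }E.\tag{8}$$

The terms of degree $k$ in $x'-x$ can be dropped from $P_a$ without affecting (8). By (B), applied to each component, there are $C^k$ maps $G_i$ such that the sets $E_i:=\{x\in E:F(x)=G_i(x)\}$ cover almost all of $E$.

If $x\in E_i$ is a density point of $E_i$ at which (8) holds, then $G_i-P_a$ is $O(|x'-x|^2)$ along $E_i$. Hence $G_i'(x)=P_a'(x)=A_a$. The remaining points of $E$ form a null set. ∎

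**THEOREM 8.** *Let $\Gamma$ be a set of jets of order $k$, let $0\le r<\min\{n,m\}$, and suppose that $\operatorname{rank}A_a\le r$ for all $a\in\Gamma$.*

(a) *$\mathcal H^{r+(n-r)/k}(\{y_a:a\in\Gamma\})=0$.*

(b) *If $n-m-k+1>0$, then $\mathcal H^{n-m-k+1}(\{x_a:a\in\Gamma,\ y_a=y\})=0$ for almost every $y\in\mathbb R^m$.*

*Proof.* Let $q>r$ be such that $\mu:=n-r-k(q-r)\ge0$. Call a set of jets *negligible* if, for every $\tau>0$, its pairs $(x_a,y_a)$ can be covered by countably many products of balls $B_l\times B_l'$ whose radii $\alpha_l,\beta_l>0$ satisfy

$$\sum_l\alpha_l^\mu\beta_l^q<\tau.\tag{9}$$

We claim that $\Gamma$ is negligible. Countable unions of negligible sets are negligible. By Lemma 7, we may therefore assume that $\Gamma$ is $k$-controlled and that one of the following two cases occurs.

Suppose first that $\{x_a:a\in\Gamma\}$ is null. Take $\Gamma_i$ and $\delta_i\le1$ from Lemma 5. The $P_a$ are uniformly Lipschitz on bounded sets, so there is a constant $C$, independent of the covering, such that

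$$|x_a-x_b|\le\delta_i,\qquad|y_a-y_b|\le C\delta_i,\qquad|y_b-P_a(x_b)|\le C\delta_i^k\qquad(a,b\in\Gamma_i).$$

By Lemma 6, the set $\Gamma_i$ contributes at most

$$\delta_i^\mu\cdot K\delta_i^{r(1-k)}\cdot(C\delta_i^k)^q=KC^q\delta_i^n$$

to the sum in (9). The total can be made arbitrarily small.

Suppose next that $\Gamma$ consists of jets of one $C^k$ map $G$. Fix $\eta\in(0,1)$. For small $\delta$, cover the bounded set $\{x_a\}$ by $O(\delta^{-n})$ sets of diameter $\delta$. On each of these, $G$ oscillates by $O(\delta)$, and its Taylor polynomials of degree $k$ have error at most $\eta\delta^k$. Lemma 6, applied to these polynomials, bounds the sum in (9) by a constant multiple of

$$\delta^{-n}\,\delta^\mu\Big(\frac{\delta}{\eta\delta^k}\Big)^r(\eta\delta^k)^q=\eta^{q-r}.$$

The constant does not depend on $\eta$, so the claim follows.

Taking $q=r+(n-r)/k$, for which $\mu=0$, gives (a).

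For (b) we may take $r=m-1$ and $q=m$, so that $\mu=n-m-k+1$. The set $\{x_a:y_a=y\}$ is covered by the balls $B_l$ for which $y\in B_l'$. By (9), the function $y\mapsto\sum_{l:\,y\in B_l'}\alpha_l^\mu$ has integral $O(\tau)$ over $\mathbb R^m$. As $\tau$ runs through a summable sequence, these functions tend to zero almost everywhere. This proves (b). ∎

Our first application needs no regularity at all. Recall that $v$ is a *proximal subgradient* of $f$ at $x$ if, for some positive integer $j$,

$$f(y)\ge f(x)+\langle v,y-x\rangle-j|y-x|^2\quad\text{whenever }|y-x|<1/j.$$

For $m=1$ and lower semicontinuous functions, the next result is due to Azagra, Ferrera, and Gómez-Gil [1].

**COROLLARY 9.** *Let $F=(f_1,\dots,f_m):\mathbb R^{m+1}\to\mathbb R^m$ be any mapping. Let $Z$ be the set of points at which $f_1,\dots,f_m$ have linearly dependent proximal subgradients $v_1,\dots,v_m$. Then $F(Z)$ is null.*

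*Proof.* For one function $f$, consider the jets $a=(x_a,f(x_a),v_a)$ in which $v_a$ is a proximal subgradient at $x_a$. Sort them by $j$, by an integer bound on $|f(x_a)|+|v_a|$, and by a cube of diameter less than $1/j$, from a fixed grid, that contains $x_a$.

For $a,b$ in one class, put $h:=x_b-x_a$ and $e_{ab}:=f(x_b)-f(x_a)-\langle v_a,h\rangle$. Both $e_{ab}$ and $e_{ba}$ are at least $-j|h|^2$. With $u_a:=v_a+3jx_a$ we have

$$\rho(a,b)^2=e_{ab}+e_{ba}+3j|h|^2\ge\max\{|h|^2,|e_{ab}|\}.$$

Hence these jets form a set of order $2$. Apply Proposition 4(a), and then Theorem 8(a) with $r=m-1$. ∎

A strongly submonotone subdifferential that obeys the mean value theorem of [8, Theorem 2] consists of proximal subgradients. Corollary 9 therefore applies to it, whether or not it is closed.

## 4. THE MORSE–SARD THEOREM FOR NONSMOOTH MAPPINGS

Let $\mathscr S^k$ be the class of those $f\in\mathscr L$ for which

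$$\Gamma_f:=\{(x,f(x),v):\ v\in\partial^\circ f(x)\}$$

is of order $k$. The first step in the next proof is a quantitative form of the passage from submonotonicity to semismoothness in [27, 8].

**PROPOSITION 10.** *The class $\mathscr S^k$ contains*

(a) *every function in $\mathscr D^k$,*

(b) *every $f\in\mathscr L$ that is semialgebraic, or definable in an o-minimal structure,*

(c) *every composition $g(f_1,\dots,f_s)$ with $g,f_1,\dots,f_s\in\mathscr S^k$, and*

(d) *every continuous $f$ such that $f(x)\in\{f_1(x),\dots,f_s(x)\}$ for all $x$, where $f_1,\dots,f_s\in\mathscr S^k$.*

*Proof.* (a) Let $g\in\mathscr D^2$. We claim that the pairs $a=(x_a,v_a)$ in the graph of $\partial^\circ g$ can be sorted into bounded classes with the following property. On each class there are bounded vectors $u_a$ satisfying (ii), and a constant $C$, such that

$$|g(x_a+th)-g(x_a)-t\langle v_a,h\rangle|\le C\rho(a,b)^2\qquad(h:=x_b-x_a,\ 0\le t\le1).\tag{10}$$

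This property passes to linear combinations: use the sum rule and add the vectors $u_a$. So there are two cases to consider. In both, sort by the integer $j$ in (4) or (3), and by a grid cube of diameter less than $1/j$ containing $x_a$. Put $\varphi(t):=g(x_a+th)-g(x_a)$.

Suppose that $\partial^\circ g$ is strongly submonotone. With $u_a:=v_a+2jx_a$ we have

$$\rho(a,b)^2=\langle v_b-v_a,h\rangle+2j|h|^2\ge j|h|^2.$$

By (2), together with (4) at both ends of the segment,

$$\langle v_a,h\rangle-j|h|^2\le\varphi'(t)\le\langle v_b,h\rangle+j|h|^2$$

for almost every $t\in(0,1)$. Hence $|\varphi'(t)-\langle v_a,h\rangle|\le\rho(a,b)^2$, and (10) follows by integration.

Suppose that $g$ is strongly semismooth, and take $u_a:=x_a$. By (2), and by (3) at $x_a$, the derivative of $\varphi(t)/t$ is bounded in absolute value by $j|h|^2$ almost everywhere in $(0,1)$. By (3) at $x_b$, we have $|\varphi(1)-\langle v_a,h\rangle|\le j|h|^2$. Thus (10) holds with $C=2j$, and the claim is proved.

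Taking $t=1$ in (10) proves (a) for $k=2$. Now let $f\in\mathscr D^k$ with $l:=k-2\ge1$. For each $x$ and each multi-index $\alpha$ with $|\alpha|=l$, choose $v_\alpha(x)\in\partial^\circ(D^\alpha f)(x)$. Sort the points $x$ by the classes of all the pairs $(x,v_\alpha(x))$, and add the corresponding vectors. Define

$$P_x(x+h):=\sum_{|\beta|\le l}\frac{D^\beta f(x)}{\beta!}h^\beta+\frac1{l+1}\sum_{|\alpha|=l}\frac{h^\alpha}{\alpha!}\langle v_\alpha(x),h\rangle .$$

Condition (i) holds because $f$ is $C^1$ and $l\ge1$. By Taylor's formula, $f(x+h)-P_x(x+h)$ equals

$$l\sum_{|\alpha|=l}\frac{h^\alpha}{\alpha!}\int_0^1(1-t)^{l-1}\big[D^\alpha f(x+th)-D^\alpha f(x)-t\langle v_\alpha(x),h\rangle\big]\,dt .$$

When $x$ and $x+h$ lie in one class, (10) shows that this is $O(|h|^l\rho^2)$, and hence $O(\rho^k)$. This is (iii).

(b) We use multipliers, much as in [2, 3]. Cover each manifold $M$ from (D) by countably many closed balls, on a neighborhood of each of which $M$ is the zero set of a $C^k$ submersion $\phi$ and $f|_M$ has a $C^k$ extension $\tilde f$. If $M$ is open, $\phi$ is omitted. For $x\in M$ in such a ball, every $v\in\partial^\circ f(x)$ is the gradient at $x$ of $\tilde f+\langle\lambda,\phi\rangle$ for some $\lambda$. This function agrees with $f$ on $M$.

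Sort by $M$, by the ball, and by an integer bound on $|\lambda|$. Take $u_a:=x_a$, and let $P_a$ be the Taylor polynomial of degree $k$ of $\tilde f+\langle\lambda,\phi\rangle$ at $x_a$. Then (i)–(iii) hold.

(c) This follows from (1) and the three parts of Proposition 4.

(d) The function $f$ is locally Lipschitz [26, Section 4.1], and $\nabla f=\nabla f_i$ almost everywhere on $\{f=f_i\}$. The gradient formula gives

$$\partial^\circ f(x)\subset\operatorname{co}\bigcup\{\partial^\circ f_i(x):\ f_i(x)=f(x)\}.$$

Apply Proposition 4(b) to $\bigcup_i\Gamma_{f_i}$. ∎

We can now prove the main result.

**THEOREM 11.** *Let $k\ge2$ and let $F:\mathbb R^n\to\mathbb R^m$ have components in $\mathscr S^k$. This holds with $k=2$ whenever $F$ is strongly semismooth or d.c. Define $Z_r$ by* (5).

(a) *$\mathcal H^{r+(n-r)/k}(F(Z_r))=0$ for $0\le r<\min\{n,m\}$.*

(b) *If $m\le n\le m+k-1$, then $F(Z_{m-1})$ is null. For almost every $y$, the set $F^{-1}(y)$ is empty or a Lipschitz manifold of dimension $n-m$.*

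(c) *If $n>m+k-1$, then for almost every $y$ one has $\mathcal H^{n-m-k+1}(Z_{m-1}\cap F^{-1}(y))=0$, and $F^{-1}(y)$ is a Lipschitz manifold of dimension $n-m$ near each of its other points.*

*Proof.* Fix $i,l\in\{1,\dots,m\}$. Use Proposition 4(a) to stack $\Gamma_{f_1},\dots,\Gamma_{f_m}$ and two further copies of $\Gamma_{f_i}$. Then use Proposition 4(c) to compose with the linear map $(y,s,t)\mapsto y+(s-t)e_l$. This shows that the jets

$$\big(x,\ F(x),\ A+e_l(v-v')^T\big)$$

form a set of order $k$, where the rows of $A$ range over $\partial^\circ f_1(x),\dots,\partial^\circ f_m(x)$ and $v,v'\in\partial^\circ f_i(x)$.

As $i$ varies, the differences $v-v'$ span $U_F(x)^\perp$. Take the union over $i$ and $l$ and apply Proposition 4(b). We find that the set of all jets $(x,F(x),B)$ in which $B$ extends $D_F(x)$ is of order $k$.

If $x\in Z_r$, the extension that vanishes on $U_F(x)^\perp$ has rank at most $r$. Theorem 8 now gives (a) and the first assertion of (c). Under the hypothesis of (b), the exponent in (a) for $r=m-1$ is at most $m$, so $F(Z_{m-1})$ is null. The statements about manifolds follow from Proposition 3. ∎

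For example, the squared distance to a nonempty closed set is d.c. Given any $m$ such sets in $\mathbb R^{m+1}$, the points at prescribed distances $t_1,\dots,t_m$ from them therefore form a one-dimensional Lipschitz manifold, or the empty set, for almost every $(t_1,\dots,t_m)$.

Theorem 11 also allows the argument of Chow, Mallet-Paret, and Yorke [9] to be carried out on a nonsmooth equation itself.

**COROLLARY 12.** *Let $F:\mathbb R^n\to\mathbb R^n$ have components in $\mathscr S^2$, and suppose that $\langle F(x),x\rangle\ge0$ whenever $|x|=R$, where $R>0$. For almost every $z$ with $|z|<R$, the set*

$$\Lambda:=\{(s,x)\in\mathbb R\times\mathbb R^n:\ x+sF(x)=z\}$$

*is a one-dimensional Lipschitz manifold. Along the branch that leaves $(0,z)$ into $\{s>0\}$, one has $|x|<R$, $s\to\infty$, and $F(x)\to0$.*

*Proof.* By Proposition 10, the map $H(s,x):=x+sF(x)$ has components in $\mathscr S^2$. The first assertion follows from Theorem 11(b).

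The generalized Jacobian of $H$ at $(0,z)$ is the single matrix $(F(z),\mathrm{Id})$. By Proposition 3, $\Lambda$ is a graph over the $s$-axis near this point, which is its only point with $s=0$. Removing $(0,z)$ thus disconnects the component of $\Lambda$ that contains it, so this component is not a circle. Since it is closed, it is a properly embedded line, one half of which lies in $\{s>0\}$.

This half cannot meet $\{|x|=R\}$, where $\langle H(s,x),x\rangle\ge R^2>\langle z,x\rangle$. Hence $|x|<R$ and $s\to\infty$ along it, and $|F(x)|\le2R/s$. ∎

The smooth part of the decomposition gives a second-order counterpart of Qi's theorem [23].

**COROLLARY 13.** *Let $f$ be strongly semismooth. For almost every $x$, the gradient $\nabla f(x)$ exists and there is a symmetric matrix $B$ such that*

$$\sup_{v\in\partial^\circ f(y)}|v-\nabla f(x)-B(y-x)|=o(|y-x|)\quad\text{as }y\to x.$$

*Proof.* The set $E_j$ of points $x$ satisfying (3) with a given $j$ is closed. By Proposition 10 and Lemma 7, almost every $x$ is a density point of a set $E:=E_j\cap\{f=G\}$, where $G$ is $C^2$.

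Fix such an $x$ and $\eta\in(0,1)$. Let $y\ne x$ and $v\in\partial^\circ f(y)$. Put $t:=\eta|y-x|$ and write $v-\nabla G(y)=ce$ with $c\ge0$ and $|e|=1$. If $y$ is close enough to $x$, there are points $x',x''\in E$ within $t/4$ of $y$ and $y+te$, respectively. By (3) at $x'$ and $x''$, and by Taylor's formula for $G$,

$$ct/2\le\langle v-\nabla G(y),x''-x'\rangle\le Ct^2,$$

with $C$ independent of $\eta$. Hence $v-\nabla G(y)=o(|y-x|)$, uniformly in $v$. The gradient formula then gives $\partial^\circ f(x)=\{\nabla G(x)\}$, and we take $B:=\nabla^2G(x)$. ∎

The exponent in Theorem 11(a) cannot in general be lowered, even for $C^k$ mappings [13, 3.4.4]. Nor can (3) and (4) be replaced by plain semismoothness and submonotonicity. Every $C^1$ function has both properties, including Whitney's function on the plane [28], whose critical values fill an interval.

Finally, the theorem for d.c. mappings is not a consequence of the bounded variation of their derivatives.

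**EXAMPLE 14.** Let $\psi:\mathbb R^3\to\mathbb R^3$ be smooth, supported in $[-\frac14,\frac54]^3$, and equal to $\omega$ on $\frac23\omega+[-\frac1{12},\frac5{12}]^3$ for each $\omega\in\{0,1\}^3$. Let $X$ be the product of three copies of the middle-thirds Cantor set. Let $X_j$ be the set of lowest corners of its $8^j$ cubes of side $3^{-j}$. Define

$$F(x):=\sum_{j\ge0}(0.3)^j\sum_{c\in X_j}\psi\big(3^j(x-c)\big).$$

For fixed $j$ the summands have disjoint supports. The $j$th term has $C^1$ norm $O(0.9^j)$, and its second derivatives have $L^1$ norm $O(0.8^j)$. Thus $F$ is $C^1$ and $F'$ has bounded variation.

Each term is constant near each point of $X$, so $X\subset Z_0$. However,

$$F(X)=\Big\{\sum_{j\ge0}(0.3)^j\omega_j:\ \omega_j\in\{0,1\}^3\Big\}$$

has Hausdorff dimension $\log8/\log(10/3)>3/2$. For a d.c. mapping on $\mathbb R^3$, Theorem 11(a) gives $\mathcal H^{3/2}(F(Z_0))=0$.

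*Remark.* Example 14 concerns part (a) of Theorem 11 only. We do not know whether, for $m\ge2$, every Lipschitz mapping from $\mathbb R^{m+1}$ to $\mathbb R^m$ whose derivative has bounded variation sends the set where its derivative exists and is not surjective to a null set.
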